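# LEVEL ATTRACTION BEYOND PERTURBATION THEORY: normal matrices with Gaussian hermitean noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a GUE matrix of variance $t$ to a fixed complex $N\times N$ matrix $H_0$, and ask whether the imaginary parts of the eigenvalues keep drawing together as $t$ grows. On average they do, at every $N$, precisely when $H_0$ is normal. For normal $H_0$ the mean of $\sum_k f(\mathrm{Im}\,E_k)$ is non-increasing and convex in $t$ for every convex $f$. The same holds for convex functions of the eigenvector intensities in the eigenbasis of $H_0$, such as the inverse participation ratio. We also prove a theorem of Kneser–Poulsen type: moving the eigenvalues of a normal $H_0$ pairwise closer increases the mean entropy of these intensities. The proofs reduce the problem to electrostatics in the four-dimensional space of quaternions.

> *"…we must admit, in some sense, a fourth dimension of space…"*
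> W. R. Hamilton, letter to J. T. Graves, 17 October 1843

## 1 Introduction

Dyson's Brownian motion [1] carries level repulsion from second order perturbation theory to perturbations of any strength. This is possible because a hermitean matrix stays hermitean, so that the perturbative step can be repeated. In discussing the flux line model of Hatano and Nelson [2], Feinberg and Zee [3] observed that a hermitean perturbation has the opposite effect on levels separated in the imaginary direction: the pair $\pm i\epsilon$ becomes $\pm i\sqrt{\epsilon^2-v^2}$. They confirmed this attraction to second order for a non-degenerate diagonal $H_0$, and expected the spectrum to drift toward the real axis as the perturbation is turned up.

Does the attraction ever reverse? There are two reasons to suspect that it does. First, it can reverse for an individual perturbation. The eigenvalues of

$$\begin{pmatrix}1+\frac i2&0\\0&-1-\frac i2\end{pmatrix}+s\begin{pmatrix}-1&1\\1&1\end{pmatrix}$$

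are real at $s=1$ and at no other real $s$. Second, the perturbative step cannot be repeated. The perturbed matrix is in general not normal, and further hermitean noise then spreads the imaginary parts already at first order.

We show that for Gaussian noise the attraction nevertheless never reverses on average. Throughout, $N\ge2$ and

$$H=H_0+\sqrt t\,V,\qquad P(V)=\frac1Z\,e^{-\frac12\mathrm{tr}\,V^2},\tag{1.1}$$

with $V$ complex hermitean (the GUE). Let $E_1,\dots,E_N$ be the eigenvalues of $H$. For a convex function $f$ on the real line, put

$$M_f(t)=\Big\langle\sum_{k}f(\mathrm{Im}\,E_k)\Big\rangle .\tag{1.2}$$

The sum of the imaginary parts does not depend on $V$, so $M_f$ measures how unequal they are.

**Theorem 1.** *(a) If $H_0$ is normal, then for every convex $f$ the function $M_f$ is convex and non-increasing on $[0,\infty)$. It is strictly decreasing unless $f$ is affine on the interval spanned by the imaginary parts of the eigenvalues of $H_0$.*

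*(b) If $H_0$ is not normal, there are a real $c$ and a $\kappa>0$ such that $f(y)=|y-c|$ gives $M_f(t)\ge M_f(0)+\kappa\sqrt t$ for all small $t$.*

Part (a) follows from a statement about eigenvectors. For normal $H_0$ we work in an orthonormal basis in which $H_0=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, and write $y_j=\mathrm{Im}\,\lambda_j$. The intensities $p_j=|\psi_j|^2$ of a unit vector $\psi$ form a point of the simplex $\Sigma=\{p_j\ge0,\ \sum p_j=1\}$. Let $p^{(k)}$ be the intensities of the $k$th right eigenvector of $H$, and define

$$F_\varphi(t)=\Big\langle\sum_k\varphi(p^{(k)})\Big\rangle,\qquad t>0.\tag{1.3}$$

**Theorem 2.** *If $H_0$ is normal and $\varphi$ is continuous and convex on $\Sigma$, then $F_\varphi$ is convex and non-increasing on $(0,\infty)$. As $t\to\infty$ it tends to $N$ times the uniform average of $\varphi$ over $\Sigma$.*

For the eigenvectors, increasing $t$ is the same as shrinking the spectrum of $H_0$ uniformly. In the case of the entropy we can allow any contraction. Write $S(t;\lambda)$ for (1.3) with $\varphi(p)=-\sum p_j\log p_j$.

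**Theorem 3.** *Let $\lambda,\lambda'\in\mathbb C^N$ be the spectra of two normal matrices, with $|\lambda'_i-\lambda'_j|\le|\lambda_i-\lambda_j|$ for all $i,j$. Then $S(t;\lambda')\ge S(t;\lambda)$ for every $t>0$. The inequality is strict if at least one distance decreases.*

Let us compare these statements with earlier work. Ky Fan's majorization [4] gives $M_f(t)\le M_f(0)$ for normal $H_0$, but it does not compare two positive values of $t$. Movassagh [5] proved that, along a path of real matrices, the term which an eigenvalue's complex conjugate contributes to its acceleration is attractive. As he points out, this does not decide the long run behavior.

Several special cases of (1.1) have been solved. Fyodorov and Khoruzhenko [6] found the eigenvalue correlations for anti-hermitean $H_0$ of finite rank. The Brown measure of the large $N$ model was computed by Hall and Ho [7] for anti-hermitean $H_0$, and by Zhong and by Belinschi, Yin and Zhong [8] in general. For hermitean $H_0$, (1.1) is the Rosenzweig–Porter model, whose eigenvectors are known in great detail at large $N$ [9, 10]. To our knowledge the inequalities above have not been obtained before, even for hermitean $H_0$. They hold for every $N$, every spectrum and every $t$, with no error term.

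In Section 2 we compute the mean density of eigenvectors by the Kac–Rice method, which Fyodorov [11] developed for non-hermitean ensembles and which is applied to the Rosenzweig–Porter model in [10]. The result is an integral over one quaternion. A role for quaternions was anticipated in [3], and a large $N$ quaternionic calculus was built by Jarosz and Nowak [12]. We use the fact that quaternions form a four-dimensional space, in which $|q-\lambda|^{-2}$ is the Coulomb potential. This leads to Theorem 2 in Section 3. Sections 4 and 5 prove Theorems 1 and 3, Section 6 gives examples, and the Appendix works out the case $N=2$.

## 2 Basic Formalism: Counting Eigenvectors

In this section and the next, $H_0=\mathrm{diag}(\lambda_j)$ and $t>0$. The $\lambda_j$ need not be distinct. The discriminant of $H$ is a polynomial in the real coordinates of $V$, and a suitable diagonal $V$ shows that it does not vanish identically. Hence $H$ has simple spectrum almost surely, and (1.3) is well defined.

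We use the Kac–Rice formula in the following form ([13], Chapter 6). Consider a smooth Gaussian section of a Euclidean vector bundle of rank $n$ over a compact Riemannian manifold of dimension $n$. Suppose that its value at each point has a non-degenerate law, and that its zeros are almost surely non-degenerate. Then the mean density of zeros at a point is the product of two factors. The first is the probability density, at $0$, of the value of the section. The second is the mean absolute Jacobian, conditioned on that value being $0$.

The eigenvectors of $H$ are the zeros of the section $\psi\mapsto(1-\psi\psi^\dagger)H\psi$ over $\mathbb{CP}^{N-1}$. Fix a unit vector $\psi$ with intensities $p$, and put

$$m=\sum_jp_j\lambda_j,\qquad \sigma^2=\|(H_0-m)\psi\|^2=\sum_jp_j|\lambda_j-m|^2 .$$

Let $B$ be the compression of $H_0$ to $\psi^\perp$. With respect to $\mathbb C\psi\oplus\psi^\perp$,

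$$H=\begin{pmatrix}a&*\\ b&C\end{pmatrix},\qquad a=m+\sqrt t\,g,\quad b=(H_0-m)\psi+\sqrt t\,v,\quad C=B+\sqrt t\,V'.\tag{2.1}$$

Here $g$ is a standard real Gaussian, $v$ is a standard complex Gaussian vector, and $V'$ is a GUE matrix of size $N-1$. The three are independent.

The value of the section is $b$, whose density at $0$ is $(\pi t)^{1-N}e^{-\sigma^2/t}$. When $b=0$, the derivative of the section is the complex linear map $C-a$. Its real Jacobian is $|\det(C-a)|^2$, which is non-zero when the spectrum is simple. The volume of $\mathbb{CP}^{N-1}$ projects to $\pi^{N-1}dp$ on $\Sigma$, where $dp=dp_1\cdots dp_{N-1}$. The phases of the $\psi_j$ play no role, because diagonal unitaries preserve the law of $H$. Thus, for bounded $\varphi$,

$$F_\varphi(t)=\int_\Sigma\varphi\,\rho_t\,dp,\qquad \rho_t(p)=t^{1-N}e^{-\sigma^2/t}\,\big\langle|\det(B-m+W)|^2\big\rangle,\tag{2.2}$$

where $W=\sqrt t\,(V'-g)$. The last average is a polynomial in $t$ whose coefficients are bounded in $p$. In particular, $F_\varphi$ is real analytic on $(0,\infty)$.

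We evaluate this average by the usual Grassmann method for characteristic polynomials [14]. Represent $\det(B-m+W)$ and its conjugate $\det(B^\dagger-m^*+W)$ by two families of Grassmann variables $\eta_1,\eta_2$, and let $T_{\alpha\beta}=\sum_i\bar\eta_{\alpha i}\eta_{\beta i}$. Since $\langle W_{ij}W_{kl}\rangle=t(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})$,

$$\big\langle e^{\bar\eta_1W\eta_1+\bar\eta_2W\eta_2}\big\rangle=e^{\frac t2[(\mathrm{tr}\,T)^2-\mathrm{tr}\,T^2]}=e^{t(T_{11}T_{22}-T_{12}T_{21})}.\tag{2.3}$$

The right side is also the average of $\exp(-\zeta T_{11}-\zeta^*T_{22}-wT_{12}+w^*T_{21})$ over independent centered complex Gaussians with $\langle|\zeta|^2\rangle=\langle|w|^2\rangle=t$. Integrating out the Grassmann variables and putting $z=m+\zeta$, we find

$$\big\langle|\det(B-m+W)|^2\big\rangle=\int\frac{d^2z\,d^2w}{(\pi t)^2}\;e^{-(|z-m|^2+|w|^2)/t}\,\det\begin{pmatrix}B-z&-w\\ w^*&B^\dagger-z^*\end{pmatrix}.\tag{2.4}$$

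The block matrix is a form of the hermitization of [3].

Regard $q=(z,w)$ as a point of $\mathbb R^4$, identify $\lambda_j$ with $(\lambda_j,0)$, and put $r_j=|q-\lambda_j|^2$. The block matrix in (2.4) is the compression to $\mathbb C^2\otimes\psi^\perp$ of the direct sum of the quaternions

$$Q_j=\begin{pmatrix}\lambda_j-z&-w\\ w^*&\lambda_j^*-z^*\end{pmatrix},\qquad \det Q_j=r_j,\qquad Q_j^{-1}=Q_j^\dagger/r_j .$$

By Jacobi's identity for complementary minors, its determinant is $\prod_jr_j\cdot\det\sum_jp_jQ_j^{-1}$. A real linear combination of quaternions is a quaternion, and its determinant is its squared length. Finally, $\sigma^2+|z-m|^2+|w|^2=\sum_jp_jr_j$. Therefore

$$\rho_t(p)=\frac1{\pi^2t^{N+1}}\int d^4q\;e^{-\sum_jp_jr_j/t}\,\Big(\prod_jr_j\Big)\,\Big|\sum_jp_j\frac{q-\lambda_j}{r_j}\Big|^2.\tag{2.5}$$

## 3 The Method of Equipotentials: Reduction to Electrostatics in Four Dimensions

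Formula (2.5) simplifies if we integrate it against a continuous function $\chi(t)\ge0$ with compact support in $(0,\infty)$. At fixed $q$, trade the $N$ variables $(t,p)$ for

$$\xi_j=p_jr_j/t,\qquad d^N\xi=t^{-N-1}\Big(\prod_jr_j\Big)\,dt\,dp .$$

The Jacobian absorbs the prefactors in (2.5), and the exponential becomes $e^{-\sum\xi_j}$. So the $\xi_j$ are independent exponential variables of mean one. We denote the average over them by $\mathbb E$.

Now place a charge $\xi_j$ at each $\lambda_j$, and let

$$u_j(q)=\frac{\xi_j}{|q-\lambda_j|^2},\qquad A(q)=\sum_ju_j(q).\tag{3.1}$$

These functions are harmonic in $\mathbb R^4$ away from the charges. The old variables are $t=1/A$ and $p=u/A$, and the vector in (2.5) is $-\nabla A/(2A)$. Hence

$$\int\chi F_\varphi\,dt=\mathbb E\,J,\qquad J=\frac1{4\pi^2}\int d^4q\;\chi(1/A)\,\varphi(u/A)\,\frac{|\nabla A|^2}{A^2}.\tag{3.2}$$

By the coarea formula,

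$$J=\int\chi(t)F^\xi(t)\,dt,\qquad F^\xi(t)=\frac1{4\pi^2}\int_{A=1/t}\varphi(u/A)\,|\nabla A|\,dS.\tag{3.3}$$

Thus the intensity $p_j$ is the share of the $j$th charge in the potential, sampled on an equipotential surface according to the electric flux. By Gauss' law the total flux through a regular equipotential is $4\pi^2\sum\xi_j$. This gives the correct normalization $F_1=N$, and it shows that all the integrals above converge absolutely for bounded $\varphi$.

To make use of harmonicity, introduce

$$G(a)=\int\chi(t)\,(1-ta)_+\,dt,\qquad G'(a)=-\int_0^{1/a}t\chi(t)\,dt,\qquad G''(a)=\frac{\chi(1/a)}{a^3}.\tag{3.4}$$

The function $G$ is $C^2$, is affine near $a=0$, and vanishes for large $a$. So $G(A)$ vanishes near the charges, and $\Delta G(A)=G''(A)|\nabla A|^2$ has compact support. Extend $\varphi$ to the positive orthant by $\hat\varphi(u)=(\sum u_j)\,\varphi(u/\sum u_j)$, and let $\Phi(q)=\hat\varphi(u(q))$. Then (3.2) reads

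$$J=\frac1{4\pi^2}\int d^4q\;\Phi\,\Delta G(A).\tag{3.5}$$

Suppose now that $\varphi$ is smooth and convex in a neighborhood of $\Sigma$. Then $\hat\varphi$ is convex, being the perspective of a convex function. Since the $u_j$ are harmonic,

$$\Delta\Phi=\sum_{i,j}\partial_i\partial_j\hat\varphi(u)\,\nabla u_i\cdot\nabla u_j\ \ge0\tag{3.6}$$

away from the charges.

Apply Green's identity to (3.5) in the ball $|q|<R$. On its boundary, which has area $2\pi^2R^3$, the homogeneity of $\hat\varphi$ gives

$$\partial_n\Phi=-2\hat\varphi(\xi)R^{-3}+O(R^{-4}),\qquad G(A)=G(0)+O(R^{-2}),\qquad \Phi\,\partial_nG(A)=O(R^{-5}).$$

The boundary term $\oint(\Phi\,\partial_nG-G\,\partial_n\Phi)$ therefore tends to $4\pi^2G(0)\hat\varphi(\xi)$, where $G(0)=\int\chi$. The bulk integrand $G(A)\Delta\Phi$ is non-negative, so we may let $R\to\infty$ and exchange the $t$ and $q$ integrals. We obtain

$$J=\int\chi(t)K^\xi(t)\,dt,\qquad K^\xi(t)=\hat\varphi(\xi)+\frac1{4\pi^2}\int d^4q\;(1-tA)_+\,\Delta\Phi .\tag{3.7}$$

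Since $\chi$ is arbitrary, $F^\xi=K^\xi$ and $F_\varphi=\mathbb EK^\xi$ for almost every $t$.

The variable $t$ enters (3.7) only through $(1-tA)_+$, which is convex and non-increasing. By (3.6), both $K^\xi$ and $\mathbb EK^\xi$ inherit these properties. Being finite almost everywhere, they are finite and continuous on $(0,\infty)$. As $F_\varphi$ is continuous too, we have for every $t>0$

$$F_\varphi(t)=\mathbb E\,\hat\varphi(\xi)+\frac1{4\pi^2}\,\mathbb E\int d^4q\;(1-tA)_+\,\Delta\Phi .\tag{3.8}$$

The last term tends to zero as $t\to\infty$, by dominated convergence. The vector $\xi/\sum\xi_j$ is uniform on $\Sigma$ and independent of $\sum\xi_j$. So the first term is $N$ times the uniform average of $\varphi$.

This proves Theorem 2 for smooth $\varphi$. Any continuous convex $\varphi$ is a uniform limit of smooth convex ones: compose it with a slight contraction toward the center of $\Sigma$, and mollify. Since $|F_\varphi-F_{\varphi'}|\le N\sup|\varphi-\varphi'|$, Theorem 2 follows in general. ∎

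## 4 Attraction of the Imaginary Parts

### 4.1 Normal $H_0$

For any $H_0$, a unit eigenvector $\psi$ of $H$ with eigenvalue $E$ satisfies $\mathrm{Im}\,E=\mathrm{Im}\,\psi^\dagger H_0\psi$. The imaginary parts are thus bounded by $\|H_0\|$, and $M_f$ is continuous on $[0,\infty)$ by dominated convergence. For normal $H_0$ this identity reads

$$\mathrm{Im}\,E_k=\sum_jy_j\,p^{(k)}_j .\tag{4.1}$$

Hence $M_f=F_\varphi$ with the convex function $\varphi(p)=f(p\cdot y)$. By Theorem 2, $M_f$ is convex and non-increasing.

Suppose that it is not strictly decreasing. Then it is constant on an interval, and so everywhere, by analyticity. Comparing $t=0$ with $t=\infty$, we see that $f(p\cdot y)$ has the same uniform average over $\Sigma$ as its upper bound $\sum_jp_jf(y_j)$. The two functions then agree on all of $\Sigma$, which forces $f$ to be affine on $[\min y_j,\max y_j]$. This proves Theorem 1(a). ∎

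### 4.2 Second order perturbation theory as a bound

Convexity turns the calculation of [3] into an inequality valid at all couplings. Assume that $H_0$ is normal with distinct eigenvalues, put $d_{ij}=|\lambda_i-\lambda_j|^2$, and let $f$ be smooth and convex.

Fix $\xi$. Wherever $A\ge1/t$, some $u_i$ is at least $1/(Nt)$, so that $r_i\le Nt\xi_i$. For small $t$ the equipotential therefore consists of $N$ separate parts, the $i$th lying within $O(\sqrt t)$ of $\lambda_i$. For almost every such $t$ it is smooth, by Sard's theorem, and the $i$th part carries flux $4\pi^2\xi_i$. On that part $p_j=t\xi_j/d_{ij}+O(t^{3/2})$ for $j\ne i$. From (3.3) and the continuity of $K^\xi$,

$$K^\xi(t)=\sum_i\xi_if(y_i)+t\sum_{i\ne j}\frac{\xi_i\xi_j}{d_{ij}}\,f'(y_i)(y_j-y_i)+O(t^{3/2}).$$

A convex function lies above its tangent, so the first two terms bound $K^\xi(t)$ from below for all $t$. Averaging this bound over $\xi$ gives

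$$M_f(t)\ \ge\ \sum_if(y_i)-t\sum_{i<j}\frac{\big(f'(y_i)-f'(y_j)\big)(y_i-y_j)}{|\lambda_i-\lambda_j|^2},\qquad t\ge0.\tag{4.2}$$

The right side is the prediction of the mean second order shifts $\delta E_i=t\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. In this sense second order perturbation theory never underestimates the attraction.

### 4.3 Non-normal $H_0$

For each distinct eigenvalue $\mu$ of $H_0$, let $n_\mu$ be its multiplicity, $\Pi_\mu$ its Riesz projection, and $D_\mu=(H_0-\mu)\Pi_\mu$ the nilpotent part. Surround the $\mu$ by small disjoint circles, and write $s=\sqrt t$.

For a small fixed $\delta$, on the event $\|sV\|\le\delta$ the circle around $\mu$ encloses a cluster of exactly $n_\mu$ eigenvalues of $H$. The complementary event has probability $O(t)$, so it affects $M_f$ only by $O(t)$. Expanding the resolvent in $\frac1{2\pi i}\oint(z-\mu)^l\,\mathrm{tr}(z-H)^{-1}dz$ for $l=1,2$, we get

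$$\sum_{\rm cluster}(E_k-\mu)=s\,\mathrm{tr}(\Pi_\mu V)+O(t\|V\|^2),\qquad \sum_{\rm cluster}(E_k-\mu)^2=2s\,\mathrm{tr}(D_\mu V)+O(t\|V\|^2).\tag{4.3}$$

If every $\Pi_\mu$ were hermitean and every $D_\mu$ zero, $H_0$ would be normal. Choose an eigenvalue $\nu$ for which this fails, and take $c=\mathrm{Im}\,\nu$ and $f(y)=|y-c|$.

For $\mu\ne\nu$, bound $f$ from below by a supporting line at $\mathrm{Im}\,\mu$ and use the first relation in (4.3). The term linear in $V$ averages to zero, because the event is symmetric under $V\to-V$. So this cluster contributes at least $n_\mu f(\mathrm{Im}\,\mu)-O(t)$ to $M_f(t)$.

The cluster at $\nu$ contributes the mean of $X=\sum_{\rm cluster}|\mathrm{Im}\,E_k-c|\ge0$, which vanishes at $t=0$. There are two cases.

* If $\Pi_\nu$ is not hermitean, then $\mathrm{Im}\,\mathrm{tr}(\Pi_\nu V)$ is a non-zero linear functional of $V$. It is at least $1$ on a bounded set of positive probability. On that set $X\ge s/2$ for small $s$.
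* If $D_\nu\neq0$, then $D_\nu+D_\nu^\dagger\ne0$, because a non-zero nilpotent matrix is not anti-hermitean. So $\mathrm{Re}\,\mathrm{tr}(D_\nu V)\le-1$ on a bounded set of positive probability. On that set $X^2\ge-\mathrm{Re}\sum_{\rm cluster}(E_k-\nu)^2\ge s$ for small $s$.

In both cases the mean of $X$ is at least a positive constant times $\sqrt t$, which dominates the $O(t)$ terms. This proves Theorem 1(b). ∎

## 5 Moving the Unperturbed Levels Closer Together

A contraction of a planar configuration cannot always be carried out continuously within the plane, but it can be carried out in four dimensions. This device, used by Alexander [15], is the one by which Bezdek and Connelly [16] proved the Kneser–Poulsen conjecture for discs. Aishwarya and Li [17] applied it to the entropy of Gaussian mixtures. It suits our problem because the charges already live in $\mathbb R^4$.

Fix $\xi$ and $\chi$, and take $\varphi(p)=-\sum p_j\log p_j$. Formula (3.5) defines $J$ for arbitrary positions $\lambda_j\in\mathbb R^4$, and $J$ is invariant under isometries of $\mathbb R^4$. For this $\varphi$,

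$$\Phi=A\log A-\sum_ju_j\log\xi_j+\sum_j\xi_j\frac{\log r_j}{r_j}.\tag{5.1}$$

By the coarea formula and Gauss' law, the first term contributes $(\sum\xi_j)\int a\log a\;G''(a)\,da$ to $J$. The second is harmonic away from the charges, and by Green's identity it contributes $-G(0)\sum\xi_j\log\xi_j$. Neither contribution depends on the positions.

In the $j$th summand of the third term we may replace $G(A)$ by $G(A)-G(u_j)$, again at the cost of a constant independent of the positions. This difference vanishes near $\lambda_j$. At infinity it is $O(|q|^{-2})$ and its gradient is $O(|q|^{-3})$, so Green's identity produces no boundary term. In four dimensions a function $k$ of $r=|q|^2$ has Laplacian $4rk''+8k'$, which gives $\Delta(\log r_j/r_j)=-4/r_j^2$. Therefore

$$J=\text{const}-\frac1{\pi^2}\sum_j\xi_j\int d^4q\;\frac{G(A)-G(u_j)}{r_j^2}.\tag{5.2}$$

Let the charges move along smooth paths $\lambda_j(\theta)$. In the $j$th integral use $q-\lambda_j$ as the variable of integration, so that only the $u_i$ with $i\ne j$ depend on $\theta$. This gives

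$$\dot J=-\frac2{\pi^2}\sum_{i\ne j}\xi_i\xi_j\int d^4q\;G'(A)\,\frac{(q-\lambda_i)\cdot(\dot\lambda_i-\dot\lambda_j)}{r_i^2\,r_j^2}.$$

Differentiation under the integral is legitimate even when charges collide. Indeed, wherever $G'(A)\ne0$ we have $r_i\ge\xi_i\min(\mathrm{supp}\,\chi)$ for all $i$, and at infinity the integrand is uniformly $O(|q|^{-7})$.

When the terms $(i,j)$ and $(j,i)$ are added, $q$ cancels from the numerator. What remains is $-(\lambda_i-\lambda_j)\cdot(\dot\lambda_i-\dot\lambda_j)=-\frac12\dot d_{ij}$, with $d_{ij}=|\lambda_i-\lambda_j|^2$ as before. Hence

$$\dot J=\frac1{\pi^2}\sum_{i<j}\dot d_{ij}\int d^4q\;G'(A)\,\frac{\xi_i\xi_j}{r_i^2\,r_j^2}.\tag{5.3}$$

Since $G'\le0$, every decrease of a distance increases $J$. This formula plays the part that Csikós' formula [18] for the volume of a union of balls plays in [16].

Given the two spectra of Theorem 3, take

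$$\lambda_j(\theta)=(\lambda_j\cos\theta,\ \lambda'_j\sin\theta)\in\mathbb C^2,\qquad 0\le\theta\le\pi/2 .$$

The end points are congruent to the two planar configurations, and $d_{ij}(\theta)=d_{ij}\cos^2\theta+d'_{ij}\sin^2\theta$. Integrate (5.3) over $\theta$, average over $\xi$, and use (3.2) and (3.4). For almost every $t$ we find $S(t;\lambda')-S(t;\lambda)=t\,L(t)$, where

$$L(t)=\frac1{\pi^2}\sum_{i<j}(d_{ij}-d'_{ij})\int_0^{\pi/2}d\theta\,\sin2\theta\ \,\mathbb E\int_{tA<1}d^4q\;\frac{\xi_i\xi_j}{r_i^2\,r_j^2}.\tag{5.4}$$

The function $L$ is non-negative and non-increasing, and it is positive everywhere if some $d'_{ij}<d_{ij}$. Since $S$ is continuous in $t$, it follows that $S(t;\lambda')-S(t;\lambda)\ge t\,L(2t)$ for every $t>0$. This proves Theorem 3. ∎

## 6 Examples

### 6.1 The Hatano–Nelson ring with a full random matrix

The asymmetric hopping matrix of [2, 3] on a ring of $N\ge3$ sites is circulant, hence normal. Its eigenvalues are

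$$\lambda_n=2\cosh h\,\cos k_n+2i\sinh h\,\sin k_n,\qquad k_n=2\pi n/N .$$

A full hermitean random matrix is one of the three perturbations proposed for it in [3]. Take $h\ne0$. Since $\sum y_n=0$, the uniform average of $(p\cdot y)^2$ over $\Sigma$ is $\sum y_n^2/(N(N+1))$. By Theorems 1 and 2, $\langle\sum_k(\mathrm{Im}\,E_k)^2\rangle$ decreases strictly and convexly, from $2N\sinh^2h$ to exactly $1/(N+1)$ of that value.

For $t>0$ almost surely no eigenvalue is real, since $p$ has a density and $\{p\cdot y=0\}$ is a null set. So the snapping onto the real axis seen in [3] for site disorder does not occur with GUE noise.

All the distances $|\lambda_n-\lambda_l|$ grow with $|h|$. By Theorem 3, at each $t>0$ the mean entropy of the eigenvectors in the plane wave basis decreases strictly with $|h|$.

### 6.2 Resonance widths

An open chaotic system without time reversal symmetry is modeled by $V-i\gamma\Gamma$, with a fixed matrix $\Gamma\ge0$ and a coupling $\gamma>0$ [6]. This is $\gamma$ times (1.1), with $H_0=-i\Gamma$ and $t=\gamma^{-2}$. At strong coupling and low rank, a few resonances are known to take up most of the total width. Theorem 1 shows that this segregation is monotone. For every $N$, every $\Gamma$ and every convex $f$, the mean of $\sum_kf(\mathrm{Im}\,E_k/\gamma)$ is non-decreasing in $\gamma$.

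### 6.3 Participation ratios

Take $\varphi(p)=\sum_jp_j^\alpha$ with $\alpha\ge1$. For normal $H_0$, Theorem 2 says that all the mean inverse participation ratios, in the eigenbasis of $H_0$, are non-increasing and convex in $t$. The mean entropy is non-decreasing and concave. These properties survive an average over any random diagonal $H_0$ independent of $V$, so they hold in the Rosenzweig–Porter model at every size.

### 6.4 Large $N$, and what is left open

Put $t=\tau/N$, and let $H_0$ run through normal matrices of bounded norm. If the mean eigenvalue distributions converge weakly to a measure $\mu_\tau$ for each $\tau$, then $\int f(\mathrm{Im}\,z)\,d\mu_\tau$ is convex and non-increasing in $\tau$ for every convex $f$. This is immediate from Theorem 1 and requires no knowledge of $\mu_\tau$.

Our arguments use the complex Gaussian law of $V$ in an essential way, through (2.3). They do not cover real symmetric or diagonal noise. They also treat only sums over single eigenvalues, so they do not decide whether the mean of the largest imaginary part is monotone. Theorem 3 is proved for the entropy only, and we do not know whether its analog holds for the inverse participation ratio.

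## Appendix: The Case $N=2$

Let $\lambda_{1,2}=\pm i\epsilon$ with $\epsilon>0$, and put $x=p_1-p_2$. Then $m=i\epsilon x$, $B=-m$ and $\sigma^2=\epsilon^2(1-x^2)$. The average in (2.2) equals $4\epsilon^2x^2+2t$, so that

$$\rho_t\,dp_1=\Big(1+\frac{2\epsilon^2x^2}t\Big)e^{-\epsilon^2(1-x^2)/t}\,dx=d\Big[x\,e^{-\epsilon^2(1-x^2)/t}\Big].\tag{A.1}$$

The total mass is $2$, as it should be. Since $\mathrm{Im}\,E=\epsilon x$,

$$\mathrm{Prob}\big(|\mathrm{Im}\,E|\le y\big)=\frac y\epsilon\,e^{-(\epsilon^2-y^2)/t},\qquad0\le y\le\epsilon.\tag{A.2}$$

Take $f(y)=(|y|-c)_+$ with $0\le c<\epsilon$, and write $\beta=\epsilon^2-c^2$. Then

$$M_f(t)=2(\epsilon-c)-\frac t\epsilon\big(1-e^{-\beta/t}\big),\qquad M_f''(t)=\frac{\beta^2}{\epsilon\,t^3}\,e^{-\beta/t}.\tag{A.3}$$

The initial slope $-1/\epsilon$ agrees with the right side of (4.2). The second derivative is positive, but it first rises and then falls. Thus the first two derivatives of $M_f$ have fixed signs, and the third in general does not.
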